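\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\rr}{\mathbf r}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}

\begin{document}

\title{How few measurements suffice to learn\\ a sparse code without a generative model?}
\author{Claude}
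\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dictionary learning is known to recover sparse codes from compressed data when the data are generated by a sparse model. We prove a guarantee that needs no such model. Take any finite set of vectors in the unit ball, and observe only its image under an unknown Gaussian matrix with $O(\varepsilon^{-4}k\log(em/k))$ rows. We give a learning rule that turns these observations into $O(\varepsilon^{-4}k)$-sparse codes of length $O(\varepsilon^{-3}m)$ from which the \emph{uncompressed} data can be reconstructed linearly. The expected mean squared error exceeds by at most $\varepsilon$ that of the best dictionary of $m$ unit vectors with $k$-sparse codes of norm at most one. The number of measurements does not depend on the number or the dimension of the data points, and its order in $k$ and $m$ is optimal. The rule is explicit, but takes time exponential in the number of measurements. Its analysis rests on a deterministic lemma about a branching population of features. We also show that $O(\varepsilon^{-2}k\log(em/k))$ measurements approximately preserve the minimum and the optimal features of a convex form of the sparse coding energy.
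\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} coding \cite{OF} approximates each point $\x\in\R^d$ of a dataset by $\Psi\ba$, where $\Psi$ is a learned \emph{dictionary} with $m$ columns and the \emph{code} $\ba$ is \emph{$k$-sparse}, meaning that at most $k$ of its entries are nonzero. Suppose now that the learner never sees $\x$. It receives only a \emph{subsample}
\begin{equation}\label{sub}
\y=\Phi\x ,
\end{equation}
where $\Phi$ is one fixed $n\times d$ random matrix, unknown to the learner. This situation was proposed in \cite{Coulter,Isely} as a model of a brain area that receives input through a small number of fibers. In experiments on natural images, codes learned from $\y$ alone were good codes for $\x$: relating them to the uncompressed patches returned the familiar Gabor dictionary \cite{Isely,HS}.

Hillar and Sommer \cite{HS}, extending \cite{AEB}, explained this by a uniqueness theorem. Assume that $\x=\Psi\ba$ exactly, that $\Phi\Psi$ is injective on $k$-sparse vectors (the \emph{spark condition}), and that each of the $\binom mk$ supports carries $k+1$ generic samples. Then every $k$-sparse coding of the subsamples with $m$ columns is the original one, up to permutation and scaling. Garfinkle and Hillar \cite{GH} allowed fewer supports and sufficiently small noise. Natural images do not meet these hypotheses. No dictionary of moderate size fits them exactly, and their supports are not chosen by an experimenter. We ask what remains true for arbitrary data.

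The natural number of measurements to aim for comes from \emph{compressed sensing} \cite{CT,Donoho}. When $\Phi$ and a well-conditioned $\Psi$ are both known, approximately $k$-sparse signals can be recovered from (\ref{sub}) once $n$ is of order
\begin{equation}\label{rate}
k\log(em/k).
\end{equation}
Our learner knows neither matrix, and there are no true codes for it to find. We therefore judge its codes by how well they reconstruct the data it has not seen.

Throughout, $|\cdot|$ is the Euclidean norm, $\avg_i$ is the average over $i=1,\dots,N$, and $1\le k\le m$. The letter $C$ denotes an absolute constant that may change from line to line. A \emph{dataset} is a list $X=(\x_1,\dots,\x_N)$ of vectors in $\R^d$ with $|\x_i|\le1$. It is fixed before $\Phi$ is drawn, and the entries of $\Phi$ are independent normal variables with mean $0$ and variance $1/n$. We write $Y=(\Phi\x_1,\dots,\Phi\x_N)$.

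\begin{definition}\label{def:err}
The \emph{readout error} of codes $\bb_1,\dots,\bb_N\in\R^{m'}$ is
\[
\err_X(\bb)=\min_{\Psi'\in\R^{d\times m'}}\ \avg_i|\x_i-\Psi'\bb_i|^2 .
\]
The \emph{benchmark} $\opt_X(k,m)$ is the minimum of $\avg_i|\x_i-\Psi\ba_i|^2$ over all dictionaries $\Psi$ with $m$ unit columns and all $k$-sparse codes with $|\ba_i|\le1$.
\end{definition}

\begin{problem}\label{prob}
How large must $n$ be so that, for every dataset $X$, sparse codes with readout error close to $\opt_X(k,m)$ can be computed from $Y$ alone?
\end{problem}

The answer is (\ref{rate}), if we allow a fixed additive error and constant factors in the sparsity and length of the codes. Table~\ref{tab} places this result among the others discussed here.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$ and $n\ge C\varepsilon^{-4}k\log(em/k)$. There is a randomized rule which, given only $Y$, $k$, $m$ and $\varepsilon$, outputs codes $\bb_1,\dots,\bb_N$ of length at most $C\varepsilon^{-3}m$, each with at most $C\varepsilon^{-4}k$ nonzero entries, such that for every dataset $X$ in the unit ball,
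\[
\E\,\err_X(\bb)\ \le\ \opt_X(k,m)+\varepsilon .
\]
The expectation is over $\Phi$ and the random choices of the rule.
\end{theorem}

\begin{table}[t]
\centering
\caption{Measurements needed to learn from subsamples. The last three rows concern data in the unit ball.}
\label{tab}
\begin{tabular}{l|l|l|l}
Source & Data & Guarantee & Measurements $n$\\\hline
\cite{HS} & exactly sparse, all supports present & exact codes & $2k$\\
\cite{CEMMP} & arbitrary & error of every code, relative & $O(m/\varepsilon^2)$\\
\cite{MMR} & arbitrary & error of every clustering, relative & $O(\log(m/\varepsilon)/\varepsilon^2)$\\\hline
Theorem \ref{thm:main} & arbitrary & benchmark $+\,\varepsilon$, with larger codes & $O(k\log(em/k)/\varepsilon^4)$\\
Theorem \ref{thm:lower} & worst case & less than benchmark $+\,1/4$, any rule & $\Omega(k\log(em/k))$\\
Theorem \ref{thm:energy} & arbitrary & convex energy and its features, relative & $O(k\log(em/k)/\varepsilon^2)$\\\hline
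\end{tabular}
\end{table}

No rule achieves a smaller order in $k$ and $m$, however long or dense its codes are (Theorem~\ref{thm:lower}). The bound $|\ba_i|\le1$ in the benchmark can be replaced by $|\ba_i|\le\lambda$. Indeed, repeat each column $J=\lceil\lambda^2\rceil$ times, divide each coefficient equally among the copies, and apply the theorem with $(Jk,Jm)$. In this way the theorem covers every dictionary with the quantitative spark property $|\Psi\ba|\ge|\ba|/\lambda$ for $k$-sparse $\ba$.

The strongest earlier bounds for Problem~\ref{prob} that we know come from sketching. Cohen et al.\ \cite{CEMMP} showed that $O(m/\varepsilon^2)$ measurements preserve the error of every code of length $m$, sparse or not. Dexter et al.\ \cite{DDWY} reduce dictionary learning to dimension $O(m\log m/\varepsilon)$; their streaming algorithms use a narrower sketch, but only together with a second sketch in the original dimension. Neither dimension bound gives any compression for an overcomplete dictionary, where $m\ge d$. Logarithmic dependence on $m$ was proved by Makarychev, Makarychev and Razenshteyn \cite{MMR} for clustering, in which each code is a standard basis vector; see \cite{CW} for subspaces and lines. Other work on compressed dictionary learning assumes a generative model \cite{GE,ST} or uses many known projections \cite{PBH}. A norm-bounded benchmark like ours, also with enlarged output codes, was used by Bhaskara and Tai \cite{BT} for a learner that sees the full data.

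The difficulty is that the codes depend on $\Phi$. Many linear relations hold among the subsamples that fail for the data, and a code fitted to $Y$ may rely on them. We avoid this by treating the \emph{measurements}, rather than the data points, as the training examples. The rule reads the $n$ measurements one at a time, and tests its current features on each before adapting to it.

The paper is arranged as follows. Section~\ref{sec:main} states our main tool (Lemma~\ref{lem:main}) and deduces Theorem~\ref{thm:main}. Section~\ref{sec:statements} states the lower bound and a model-free counterpart of uniqueness, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:disc} discusses the results and the origins of the methods. Lemma~\ref{lem:main} is proved in the Appendix.

\section{Model-free recovery theorem}\label{sec:main}

A \emph{pattern} is a vector $f\in\R^N$, which assigns a number $f(i)$ to each sample. Functions such as $e^{|f|}$ are applied entrywise, and $1$ is the constant pattern. Patterns, and arrays $R=(\rr_1,\dots,\rr_N)$ of vectors, carry the averaged inner products
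\[
\ip fg=\avg_i f(i)g(i),\qquad \ip R{R'}=\avg_i\,\rr_i\cdot\rr_i' ,
\]
with norms written $\|\cdot\|$. A linear operator on patterns acts on arrays one coordinate at a time. For $\gamma\in\R^d$, let $\gamma\cdot R$ be the pattern $(\gamma\cdot\rr_i)_i$. If $\gamma$ is a standard Gaussian vector, then for every fixed operator $K$,
\begin{equation}\label{iso}
\E\,\ip{\gamma\cdot R}{K(\gamma\cdot R')}=\ip R{KR'} .
\end{equation}
Let $\gamma_1,\dots,\gamma_n$ be the rows of $\sqrt n\,\Phi$. Knowing $Y$ amounts to knowing the independent patterns $g_t=\gamma_t\cdot X$.

It helps to look first at a code that does not depend on $\gamma_t$. Let $K$ project onto the orthogonal complement of its $m'$ coordinate patterns. Then $\err_X(\bb)=\|KX\|^2=\E\|Kg_t\|^2$ by (\ref{iso}). So a code reconstructs the data well exactly when it can fit a \emph{new} measurement well. The task is to reach such a code within the number of measurements in (\ref{rate}).

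Our candidate features are the members of the compact convex set
\[
\mathcal D=\{f\in\R^N:\ f\ge0,\ \ip f1=1,\ \|f\|^2\le 4m/k\},
\]
and we put $q=\log(4m/k)$. The next lemma supplies a changing population of features with the following property. If any member of $\mathcal D$ often correlates with an incoming pattern, then so does a substantial part of the population. The bound does not involve $N$.

\begin{lemma}[Main Lemma]\label{lem:main}
Fix $0<\alpha\le\tau$ and $0<\nu\le1$. There is a deterministic procedure that maps patterns $\rho_1,\dots,\rho_{t-1}$ to a finitely supported probability distribution $\pi_t$ on the strictly positive members of $\mathcal D$, with the following property. Call $f$ \emph{flagged} at time $t$ if
\[
|\ip f{\rho_t}|>\alpha\quad\text{or}\quad \ip f{e^{|\rho_t|}}>\tau ,
\]
and let $\phi_t$ be the $\pi_t$-probability of being flagged. Then for every sequence $\rho_1,\dots,\rho_T$ and every $f^*\in\mathcal D$,
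\[
(\log 2)\cdot\#\{t\le T:\ |\ip{f^*}{\rho_t}|>2\alpha\}\ \le\ \sum_{t=1}^T\phi_t+2\nu T+\frac{4\tau q}{\alpha^2}\log\frac2\nu .
\]
\end{lemma}

The proof is in the Appendix. The set $\mathcal D$ is large enough to express the benchmark.

\begin{lemma}\label{lem:bench}
Let $Z=(\Psi\ba_1,\dots,\Psi\ba_N)$, with $\Psi$ and $\ba_i$ as in Definition~\ref{def:err}. There are finitely many $f_j\in\mathcal D$, unit vectors $\bu_j$ and numbers $p_j\ge0$ such that, for all $i$,
\[
\Psi\ba_i=4\sqrt k\sum_j p_jf_j(i)\,\bu_j,\qquad \sum_jp_jf_j(i)\le1 .
\]
In particular, $\sum_jp_j\le1$.
\end{lemma}

\begin{IEEEproof}
Split each coordinate pattern of the codes into its positive and negative parts, and discard those that vanish. This gives at most $2m$ nonnegative patterns $w_j$, each attached to a column of $\Psi$ or its negative, with $\sum_j\|w_j\|^2\le1$ and $\sum_jw_j(i)\le\sqrt k$. Put $c_j=\|w_j\|\sqrt{k/m}$, so that $\sum_jc_j\le\sqrt{2k}$, and write $w_j=(w_j+c_j1)-c_j1$. The pattern $w_j+c_j1$ has mean at least $c_j$ and norm at most $2c_j\sqrt{m/k}$. It is therefore a positive multiple of a member of $\mathcal D$, and so is $c_j1$. The sum of all these patterns is at most $\sqrt k+2\sqrt{2k}\le4\sqrt k$ at every sample. The last assertion follows by averaging over $i$.
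\end{IEEEproof}

We now describe the rule. It has three stages, which find features, discard a few samples, and make the codes sparse. Fix
\[
\Lambda=\frac k{\varepsilon^2},\qquad M=\frac2{\sqrt\varepsilon},\qquad T=\Big\lceil\frac{4kq}{\varepsilon^4}\Big\rceil .
\]
Only $g_1,\dots,g_{2T}$ are used. We shall obtain excess error $C\varepsilon$ and rescale $\varepsilon$ at the end.

For a finitely supported distribution $\pi$ on $\mathcal D$, define a positive semidefinite operator and a concave function by
\[
H_\pi v=\Lambda\sum_f\pi(f)\ip fv f,\qquad D_\pi(R)=2\ip RX-\|R\|^2-\ip R{H_\pi R}.
\]
As (\ref{ridge}) below shows, $D_\pi$ is the dual objective of ridge regression of $X$ on the features in $\pi$. Let
\[
V(\pi)=\max\{D_\pi(R):\ |\rr_i|\le M\text{ for all }i\}.
\]
This is a maximum of affine functions of $\pi$, and hence is convex in $\pi$.

\medskip
\emph{Stage 1: finding features.} For $\ell=0,1,\dots$ put
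\[
\alpha_\ell=\frac{16^\ell\,\varepsilon}{M\sqrt k},\qquad \tau_\ell=\frac{2^\ell}\varepsilon,\qquad \nu_\ell=64^{-\ell},
\]
and let $L$ be the largest $\ell$ with $\alpha_\ell\le1/\varepsilon$. For each $\ell\le L$, run a copy of the procedure of Lemma~\ref{lem:main} with these parameters. Denote its distributions by $\pi^\ell_t$ and its flagged probabilities by $\phi_t^\ell$. At time $t=1,\dots,T$, let $\pi_t$ be the mixture that gives weight $2^{-\ell-2}$ to $\pi_t^\ell$ and the remaining weight, which is at least $1/2$, to the constant pattern. Read $g_t$, and let $v_t$ be the maximizer of the strictly concave function
\[
J_t(v)=2\ip v{g_t}-\|v\|^2-\ip v{H_{\pi_t}v}-\varepsilon\sum_f\pi_t(f)\ip f{e^{|v|/M}-1}.
\]
Pass $\rho_t=v_t/(8M)$ to all the copies. The output of this stage is $\bar\pi=\frac1T\sum_{t\le T}\pi_t$.

\begin{lemma}\label{lem:one}
$\E\,V(\bar\pi)\le\opt_X(k,m)+C\varepsilon$.
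\end{lemma}

\begin{IEEEproof}
We bound $J_t(v_t)$ from both sides. Condition on $\gamma_1,\dots,\gamma_{t-1}$, which determine $\pi_t$, and let $R$ attain $V(\pi_t)$. We have $J_t(v_t)\ge J_t(\gamma_t\cdot R)$. Using (\ref{iso}), and $\E e^{|\xi|}\le3$ for a centered normal $\xi$ of variance at most one, we get
\begin{equation}\label{low}
\E J_t(v_t)\ge\E V(\pi_t)-2\varepsilon .
\end{equation}
Next let $Z$ attain the benchmark, and put $z_t=\gamma_t\cdot Z$. Dropping the last two terms of $J_t$ gives $J_t(v_t)\le\|g_t-z_t\|^2+2\ip{v_t}{z_t}$, and $\E\|g_t-z_t\|^2=\opt_X(k,m)$. By (\ref{low}) and the convexity of $V$, it remains to prove
\begin{equation}\label{goal}
\frac1T\sum_{t\le T}\E\ip{v_t}{z_t}\le C\varepsilon .
\end{equation}

We first show that few features are flagged. Since $J_t(v_t)\ge J_t(0)=0$ and $2\ip v{g_t}-\|v\|^2\le\|g_t\|^2$, each of the last two terms of $J_t(v_t)$ is at most $\|g_t\|^2$ in absolute value. Also $\E\|g_t\|^2\le1$ and $\alpha_0^2=1/(M^2\Lambda)$. Hence
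\begin{equation}\label{mom}
\E\sum_f\pi_t(f)\ip f{\rho_t}^2\le\alpha_0^2,\qquad
\E\sum_f\pi_t(f)\ip f{e^{8|\rho_t|}}\le\frac2\varepsilon .
\end{equation}
Jensen's inequality gives $\ip f{e^{|\rho|}}^8\le\ip f{e^{8|\rho|}}$ for $f\in\mathcal D$. Since $\pi_t^\ell\le2^{\ell+2}\pi_t$, Markov's inequality yields
\[
\E\phi_t^\ell\le2^{\ell+2}\Big(\frac{\alpha_0^2}{\alpha_\ell^2}+\frac2{\varepsilon\tau_\ell^8}\Big)\le12\cdot128^{-\ell}.
\]
The choice of $T$ gives $\tau_\ell q/(\alpha_\ell^2T)\le128^{-\ell}$, while $\log(2/\nu_\ell)\le C2^\ell$. Taking expectations in Lemma~\ref{lem:main}, we find that for every $f\in\mathcal D$ and $\ell\le L$,
\begin{equation}\label{tail}
\frac1T\sum_{t\le T}\Pr\big(|\ip f{\rho_t}|>2\alpha_\ell\big)\le C\,64^{-\ell}.
\end{equation}

Now decompose $Z$ by Lemma~\ref{lem:bench}. Let $\mu$ be the product of the law of $\Phi$, the uniform distribution of $t\le T$, and the weights $p_j$. Its total mass is at most one. On this space put $\xi=|\gamma_t\cdot\bu_j|$ and $S=|\ip{f_j}{\rho_t}|$. The left side of (\ref{goal}) is at most
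\[
32M\sqrt k\int\xi S\,d\mu=\frac{32\varepsilon}{\alpha_0}\int\xi S\,d\mu .
\]
The $L^8(\mu)$ norm of $\xi$ is at most $C$. By Jensen's inequality, the bound $\sum_jp_jf_j\le1$, and the weight of the constant pattern in (\ref{mom}),
\[
\int S^8d\mu\le\frac1T\sum_{t\le T}\E\ip1{e^{8|\rho_t|}}\le\frac4\varepsilon .
\]
As $\alpha_L>1/(16\varepsilon)$, the $L^8(\mu)$ norm of $S$ is at most $C\alpha_L$. Split the range of $S$ at the points $2\alpha_0,\dots,2\alpha_L$. Apply H\"older's inequality with exponents $(4,4/3)$ on the middle pieces and $(8,8,4/3)$ on the last. By (\ref{tail}),
\[
\int\xi S\,d\mu\le2\alpha_0+C\sum_{\ell=0}^L\alpha_\ell\,\mu(S>2\alpha_\ell)^{3/4}
\le C\alpha_0\sum_{\ell\ge0}2^{-\ell/2}.
\]
This proves (\ref{goal}).
\end{IEEEproof}

\medskip
\emph{Stage 2: discarding samples.} The constraint $|\rr_i|\le M$ allows $V(\bar\pi)$ to be small even though regression fails badly on a few samples. This stage removes them. Write $H=H_{\bar\pi}$ and $D=D_{\bar\pi}$. For a set $A$ of samples, let $P_A$ be multiplication by its indicator $1_A$, and put
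\[
K_A=(I+P_AHP_A)^{-1}P_A .
\]
Among arrays that vanish outside $A$, the maximizer of $D$ is $R=K_AX$. The maximum is $W(A)=\|R\|^2+\ip R{HR}$. It also equals
\begin{equation}\label{ridge}
W(A)=\min_{(\psi_f)}\ \avg_i1_A(i)\Big|\x_i-\sum_f\bar\pi(f)f(i)\psi_f\Big|^2+\frac1\Lambda\sum_f\bar\pi(f)|\psi_f|^2 ,
\end{equation}
where $\psi_f\in\R^d$. Indeed, the normal equations of (\ref{ridge}) are solved by $\psi_f=\Lambda\avg_if(i)\rr_i$, and the residual at $i\in A$ is then $\rr_i$. Taking $\psi_f=0$ shows that $W(A)\le1$. Reusing the minimizer for $A$ on a subset $A'$ shows that
\begin{equation}\label{drop}
W(A')\le W(A)-\avg_i1_{A\setminus A'}(i)\,|\rr_i|^2 .
\end{equation}

The rule starts from $A_1=\{i:\sum_f\bar\pi(f)f(i)\le1/\varepsilon\}$. For $s=1,\dots,T$ it computes $h_s=K_{A_s}g_{T+s}$, and forms $A_{s+1}$ by deleting each $i\in A_s$ with probability $\min(1,\varepsilon h_s(i)^2/T)$. The output of this stage is $A=A_{T+1}$.

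\begin{lemma}\label{lem:two}
Conditionally on Stage 1, the expected fraction of samples outside $A$ is at most $2\varepsilon$, and $\E W(A)\le V(\bar\pi)+12\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Let $R_s=K_{A_s}X=(\rr_{s,i})_i$, so that $h_s=\gamma_{T+s}\cdot R_s$. At most a fraction $\varepsilon$ of the samples lie outside $A_1$, by Markov's inequality. Since $\|R_s\|^2\le1$, each step deletes an expected fraction at most $\varepsilon/T$. This proves the first claim.

Let $p_{s,i}$ be the probability that step $s$ deletes $i$, given the earlier steps. A standard normal variable exceeds $1$ in absolute value with probability more than $1/4$, so
\[
p_{s,i}\ge\tfrac14\min\big(1,\varepsilon|\rr_{s,i}|^2/T\big).
\]
A sample is deleted at most once, and the decrements in (\ref{drop}) total at most one. Thus
\begin{equation}\label{budget}
\E\sum_sp_{s,i}\le1\ \text{ for each }i,\qquad \avg_i\E\sum_sp_{s,i}|\rr_{s,i}|^2\le1 .
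\end{equation}

Let $\bar R=\frac1T\E\sum_sR_s$. Concavity of $D$ and (\ref{drop}) give $D(\bar R)\ge\E W(A)$. Write $\bar R=R'+R''$, where $R'$ collects the terms with $\varepsilon|\rr_{s,i}|^2\le T$ and $R''$ the others. Jensen's inequality and (\ref{budget}) give
\[
|\rr_i'|^2\le\frac4\varepsilon\,\E\sum_sp_{s,i}\le M^2,
\]
so $D(R')\le V(\bar\pi)$. The other terms have $p_{s,i}\ge1/4$. By the Cauchy--Schwarz inequality,
\[
|\rr_i''|^2\le\frac{16}{T^2}\Big(\E\sum_sp_{s,i}\Big)\Big(\E\sum_sp_{s,i}|\rr_{s,i}|^2\Big),
\]
and therefore $\|R''\|\le4/T$.

Finally, put $\|R\|_H^2=\|R\|^2+\ip R{HR}$. Then $\|\bar R\|_H\le1$, because $\|R_s\|_H^2=W(A_s)\le1$. Since $\ip fv^2\le\ip f{v^2}$ for $f\in\mathcal D$, the operator $P_{A_1}HP_{A_1}$ has norm at most $\Lambda/\varepsilon$. The array $R''$ vanishes outside $A_1$, so $\|R''\|_H\le4\sqrt{1+\Lambda/\varepsilon}\,/T\le2\varepsilon$. Expanding $D(\bar R-R'')$ gives
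\[
D(R')\ge D(\bar R)-2\|R''\|-2\|R''\|_H-\|R''\|_H^2\ge D(\bar R)-12\varepsilon ,
\]
which proves the second claim.
\end{IEEEproof}

\medskip
\emph{Stage 3: making the codes sparse.} Put $m'=\lceil4m/\varepsilon^3\rceil$ and $\kappa=k/\varepsilon^3$. Draw $F_1,\dots,F_{m'}$ independently from $\bar\pi$. For $i\in A$ and $j\le m'$, let $\omega_{ij}=\min(1,\kappa F_j(i)/m')$. Independently, set the $j$th entry of $\bb_i$ to $F_j(i)/\omega_{ij}$ with probability $\omega_{ij}$, and to $0$ otherwise. Lastly, set $\bb_i=0$ if $i\notin A$ or if $\bb_i$ has more than $\kappa/\varepsilon$ nonzero entries.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The three stages use only $g_1,\dots,g_{2T}$, and the codes have length $m'$ and at most $k/\varepsilon^4$ nonzero entries. To bound their readout error, condition on the first two stages and let $(\psi_f)$ attain (\ref{ridge}). Then $\sum_f\bar\pi(f)|\psi_f|^2\le\Lambda$. Let $\Psi'$ have columns $\psi_{F_j}/m'$.

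Consider $i\in A$ before the last step of Stage 3. The vector $\Psi'\bb_i$ is a sum of $m'$ independent terms. Its mean is $\sum_f\bar\pi(f)f(i)\psi_f$, and its total variance is at most
\[
\sum_f\bar\pi(f)|\psi_f|^2\Big(\frac{f(i)^2}{m'}+\frac{f(i)}\kappa\Big).
\]
By the definition of $\mathcal D$, the average of this expression over $i$ is at most $\Lambda\big(4m/(km')+1/\kappa\big)\le2\varepsilon$. So the samples in $A$ contribute at most $W(A)+2\varepsilon$ to the expected error.

The expected number of nonzero entries, averaged over samples, is at most $\kappa$. The expected fraction of codes set to zero for being too dense is therefore at most $\varepsilon$. A sample with zero code has error $|\x_i|^2\le1$. Together with Lemmas~\ref{lem:one} and~\ref{lem:two}, this gives
\[
\E\err_X(\bb)\le\E W(A)+5\varepsilon\le\opt_X(k,m)+C\varepsilon .
\]
Running the rule with $\varepsilon/C$ in place of $\varepsilon$ completes the proof.
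\end{IEEEproof}

We end the section with a consequence for data that do have underlying sparse vectors. It requires nothing of their supports or their number.

\begin{corollary}\label{cor:planted}
Suppose that a dataset has the form $\x_i=\Psi\ba_i+\mathbf w_i$, where $\Psi$ has $m$ orthonormal columns, the $\ba_i$ are $k$-sparse with $|\ba_i|\le1$, and $\avg_i|\mathbf w_i|^2\le\eta^2$. Then the codes of Theorem~\ref{thm:main} satisfy
\[
\E\min_G\avg_i|\ba_i-G\bb_i|^2\le4\eta^2+2\varepsilon ,
\]
where $G$ ranges over matrices.
\end{corollary}

\begin{IEEEproof}
Here $\opt_X(k,m)\le\eta^2$. If $\Psi'$ attains $\err_X(\bb)$ and $G=\Psi^\top\Psi'$, then $\ba_i-G\bb_i=\Psi^\top(\x_i-\Psi'\bb_i-\mathbf w_i)$.
\end{IEEEproof}

\section{Statements of further theorems}\label{sec:statements}

The guarantee in expectation can be turned into one that holds with high probability.

\begin{corollary}\label{cor:whp}
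Let $0<\beta<1$. If $n\ge C\varepsilon^{-5}\log(2/\beta)\,k\log(em/k)$, then codes of the length and sparsity in Theorem~\ref{thm:main} can be computed from $Y$ so that $\err_X(\bb)\le\opt_X(k,m)+\varepsilon$ with probability at least $1-\beta$.
\end{corollary}

For exactly sparse data, the theorem of \cite{HS} needs only $2k$ measurements. Without the model, the logarithmic factor in (\ref{rate}) is unavoidable.

\begin{theorem}\label{thm:lower}
Let $n\le\frac16k\log(2\lfloor m/k\rfloor)$, let $m'$ be any positive integer, and put $N=8m'$. For every randomized rule that maps $Y$ to codes in $\R^{m'}$, sparse or not, there is a dataset of $N$ unit vectors with
\[
\opt_X(k,m)\le\tfrac12\qquad\text{and}\qquad\E\err_X(\bb)\ge\tfrac34 .
\]
\end{theorem}

Theorem~\ref{thm:main} concerns one particular rule, whereas a uniqueness theorem applies to any algorithm that succeeds. We have a model-free statement of the second kind for a convex form of the sparse coding energy. As in Bach, Mairal and Ponce \cite{BMP}, a penalty replaces the hard limit on the size of the dictionary.

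\begin{definition}
A \emph{coding} of an array $X$ is a finite, possibly empty, list of unit vectors $\Psi_j$ and nonzero patterns $f_j$. Its \emph{reconstruction} $Z$ is given by $\z_i=\sum_jf_j(i)\Psi_j$. Its \emph{energy} is
\[
\|X-Z\|^2+2\sum_j\cost(f_j),\qquad \cost(f)=\frac{\ip1{|f|}}{\sqrt k}+\frac{\|f\|}{\sqrt m}.
\]
The minimum energy is denoted by $\mathcal E_X$.
\end{definition}

The first part of the cost is the usual $\ell_1$ penalty, and the second discourages the use of many columns. We shall see that minimizers exist and share one reconstruction $Z$. With this $Z$, define the \emph{receptive field} of a nonzero pattern $f$ to be its normalized cross-correlation with the residual of the full data:
\[
\psi(f)=\frac{\avg_if(i)(\x_i-\z_i)}{\cost(f)} .
\]
We shall also see that $|\psi(f)|\le1$ for all $f$, and that $\Psi_j=\psi(f_j)$ in every minimizer. So the features used by optimal codings of $X$ are maximizers of $|\psi(f)|$.

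\begin{theorem}\label{thm:energy}
Let $X$ be a dataset in the unit ball, let $0<\varepsilon,\beta<1$, and let $n\ge C\varepsilon^{-2}\big(k\log(em/k)+\log(2/\beta)\big)$. With probability at least $1-\beta$, we have $|\mathcal E_Y-\mathcal E_X|\le\varepsilon\mathcal E_X$, and every minimum-energy coding $(B_j,f_j)_j$ of $Y$, with reconstruction $\hat Y$, satisfies
\begin{equation}\label{same}
\|\hat Y-\Phi Z\|^2+\sum_j\cost(f_j)\Big(|B_j-\Phi\psi(f_j)|^2+1-|\psi(f_j)|^2\Big)\le\varepsilon\,\mathcal E_X .
\end{equation}
\end{theorem}

In words, most features learned from the subsamples, weighted by cost, nearly maximize the criterion that selects features for the full data. Their dictionary columns are close to the compressed versions of their receptive fields.

\section{Proofs of further theorems}\label{sec:proofs}

We use one standard consequence of Bernstein's inequality \cite{Vershynin}. For a fixed array $R$ and $0<\theta\le1$,
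\begin{equation}\label{bern}
\Pr\Big(\big|\|\Phi R\|^2-\|R\|^2\big|>\theta\|R\|^2\Big)\le2e^{-n\theta^2/C}.
\end{equation}

\begin{IEEEproof}[Proof of Corollary \ref{cor:whp}]
Run the rule with accuracy $\varepsilon/4$ on $J=\lceil6\varepsilon^{-1}\log(2/\beta)\rceil$ disjoint sets of rows. Since $\opt_X(k,m)\le1$, Markov's inequality shows that each run has error at most $\opt_X(k,m)+\varepsilon/2$ with probability at least $\varepsilon/6$. So some run does, with probability at least $1-\beta/2$. Now regress $C\varepsilon^{-2}\log(4J/\beta)$ unused rows on each of the $J$ codes. By (\ref{bern}), with probability at least $1-\beta/2$ this estimates all $J$ readout errors to within $\varepsilon/4$. Output the code with the smallest estimate.
\end{IEEEproof}

The lower bound adapts the channel capacity argument used in sparse recovery \cite{PW}. The extra point is that the readout in Definition~\ref{def:err} is chosen with knowledge of $X$.

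\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Put $s=\lfloor m/k\rfloor$ and choose $k$ disjoint blocks of $s$ coordinates in $\R^m$. Let each block of $\ba_i$ be $\bu/\sqrt k$, with $\bu$ uniform among the $2s$ signed basis vectors of $\R^s$, independently for all blocks and samples. Any remaining coordinates are zero. Put
\[
\x_i=(\ba_i,\mathbf e_i)/\sqrt2\in\R^m\oplus\R^N ,
\]
where $\mathbf e_i$ is the $i$th basis vector. The first $m$ basis vectors form a dictionary with error $1/2$. If $\Phi_0$ consists of the first $m$ columns of $\Phi$, then $\sqrt2\,\y_i=\Phi_0\ba_i+\mathbf w_i$ with independent Gaussian noise $\mathbf w_i$ of covariance $I/n$. Given $\Phi_0$, the pairs $(\ba_i,\y_i)$ are independent. Each coordinate of $\Phi_0\ba_i$ has mean square $1/n$, so the capacity of the Gaussian channel and Jensen's inequality bound the mutual information:
\[
I(\ba_i;\y_i\mid\Phi_0)\le\tfrac n2\log2 .
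\]

Consider any distribution on the signed basis vectors of $\R^s$. Let $\delta$ be its relative entropy from the uniform distribution, and write its mean as $\sigma\mathbf v$ with $|\mathbf v|=1$ and $0\le\sigma\le1$. The Gibbs variational inequality gives, for $\lambda\ge0$,
\[
\lambda\sigma\le\delta+\log\Big(\frac1s\sum_j\cosh(\lambda v_j)\Big)\le\delta+\frac{\cosh\lambda-1}s\le\delta+\frac{\lambda^2e^\lambda}{2s}.
\]
Take $\lambda=\frac12\sigma\log(2s)$ and use $\log(2s)\le\sqrt{2s}$. The result is $\sigma^2\le4\delta/\log(2s)$.

Apply this to the posterior distribution of each block, and put $\bar\ba_i=\E[\ba_i\mid\y_i,\Phi_0]$. The blocks are independent, so their mutual informations with $\y_i$ sum to at most $I(\ba_i;\y_i\mid\Phi_0)$. Hence
\[
\E|\bar\ba_i|^2\le\frac{2n\log2}{k\log(2s)}\le\frac14 .
\]

Let $P$ project onto the span of the coordinate patterns of the codes. Its rank is at most $m'$. With $\mathbf A=(\ba_i)_i$, we have
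\[
\err_X(\bb)=1-\|PX\|^2\ge1-\tfrac12\|P\mathbf A\|^2-\frac{m'}{2N}.
\]
Given $Y$, $\Phi_0$ and the random choices of the rule, $P$ is fixed. The vectors $\ba_i-\bar\ba_i$ are then independent and centered, each with total variance at most one. So $\E\|P\mathbf A\|^2\le1/4+m'/N$, and $\E\err_X(\bb)\ge3/4$. This average over datasets is attained or exceeded by some fixed dataset.
\end{IEEEproof}

For Theorem~\ref{thm:energy} we need the matrix deviation inequality.

\begin{proposition}[\cite{LMPV,Vershynin}]\label{prop:dev}
Let $\mathcal K$ be a symmetric subset of the unit ball of $\R^d$, and let $w=\E\sup_{\psi\in\mathcal K}\gamma\cdot\psi$ for a standard Gaussian vector $\gamma$. For $u\ge0$, with probability at least $1-2e^{-u^2}$, every $\psi\in\mathcal K$ satisfies $\big||\Phi\psi|-|\psi|\big|\le C(w+u)/\sqrt n$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{thm:energy}]
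We first check the facts stated before the theorem. The arrays $(f(i)\bu)_i$ with $|\bu|=1$ and $\cost(f)\le1$ form a compact symmetric spanning set. Its convex hull is the unit ball of a norm $\Omega$. By Carath\'eodory's theorem, $\Omega(Z)$ is the least total cost of a coding with reconstruction $Z$. The function $\|X-Z\|^2+2\Omega(Z)$ is strictly convex and coercive, so it has a unique minimizer $Z$.

Fix an optimal coding $(\Psi_j,f_j^*)_j$ of $X$ and put $R=X-Z$. Adding a small multiple of a pattern $f$, with any unit vector, cannot lower the energy; thus $|\psi(f)|\le1$. Rescaling $f_j^*$ cannot lower it either; thus $\Psi_j\cdot\psi(f_j^*)=1$, and so $\Psi_j=\psi(f_j^*)$. Setting all patterns to zero at sample $i$ does not raise their costs; thus $|\rr_i|\le|\x_i|\le1$.

Next we bound $w$ for the set $\mathcal K$ of all receptive fields. Put $g=\gamma\cdot R$, $U=\avg_ie^{g(i)^2/4}$ and $b=\sqrt{8\log(m/k)}$. Then $\E U\le\sqrt2$. Whenever $|g(i)|>b$, we have $g(i)^2\le8(k/m)e^{g(i)^2/4}$. Separating these samples from the others gives
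\[
\ip fg\le b\ip1{|f|}+\|f\|\sqrt{8Uk/m}\le\sqrt k\,\big(b+\sqrt{8U}\big)\cost(f).
\]
Hence $w\le C\sqrt{k\log(em/k)}$. Let $\theta=\varepsilon/3$. By Proposition~\ref{prop:dev} and (\ref{bern}), with probability at least $1-\beta$,
\[
\big|\|\Phi R\|^2-\|R\|^2\big|\le\theta\|R\|^2\quad\text{and}\quad\big||\Phi\psi|^2-|\psi|^2\big|\le\theta\ \text{ for all }\psi\in\mathcal K .
\]

Assume these inequalities. Compressing the optimal coding of $X$ and normalizing its columns shows that $\mathcal E_Y\le(1+\theta)\mathcal E_X$. Now take an optimal coding $(B_j,f_j)_j$ of $Y$, and expand its energy using $Y-\hat Y=\Phi R+(\Phi Z-\hat Y)$:
\[
\mathcal E_Y=\|\Phi R\|^2+2\ip{\Phi R}{\Phi Z}+\|\hat Y-\Phi Z\|^2+2\sum_j\cost(f_j)\big(1-B_j\cdot\Phi\psi(f_j)\big).
\]
Since $\ip{\Phi R}{\Phi Z}=\sum_j\cost(f_j^*)|\Phi\Psi_j|^2$, the first two terms sum to at least $(1-\theta)\mathcal E_X$. For a unit vector $B$ and $\psi\in\mathcal K$,
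\[
2(1-B\cdot\Phi\psi)=|B-\Phi\psi|^2+1-|\Phi\psi|^2\ge|B-\Phi\psi|^2+1-|\psi|^2-\theta .
\]
Also $\sum_j\cost(f_j)\le\mathcal E_Y/2\le\mathcal E_X$. Writing $\Delta\ge0$ for the left side of (\ref{same}), we obtain
\[
(1-2\theta)\mathcal E_X+\Delta\le\mathcal E_Y\le(1+\theta)\mathcal E_X ,
\]
and both conclusions follow.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

For bounded data and a norm-bounded benchmark, Theorems~\ref{thm:main} and~\ref{thm:lower} identify the order of the number of Gaussian measurements needed to learn a sparse code to fixed accuracy, with constant overhead in length and sparsity. It is the same order that compressed sensing uses when the dictionary and the measurement matrix are both given.

Several questions remain. Our error is additive, so the exact recovery of \cite{HS} is not a special case. We have not optimized the powers of $\varepsilon$, and we do not know whether the overheads or the norm bound in the benchmark can be removed. Theorem~\ref{thm:energy} controls the features of an energy minimizer one at a time. It does not assert that together they have small readout error.

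\emph{Comments on the methods:} Lemma~\ref{lem:main} combines weighted majority voting \cite{LW} with experts indexed by their update times, an idea of Ben-David, P\'al and Shalev-Shwartz \cite{BPS} that was developed for real values and several scales in \cite{RST}. Projected multiplicative updates are from \cite{HW}. Averaging the populations is an online-to-batch conversion \cite{CCG}, and the convexity of ridge regression in its feature weights is familiar from multi-task learning \cite{AEP}. Stage 2 is modeled on filtering in robust statistics \cite{DKKLMS}, and Stage 3 is Maurey's sampling argument \cite{Pisier}. What is new here is their use along the measurements. Each of the $T$ measurements updates every candidate feature at once, and a useful feature is reached after $O(\tau q/\alpha^2)$ updates. At the finest scale $\alpha$ is of order $1/\sqrt k$, which is the source of the product $k\log(em/k)$.

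\emph{Consequences for data analysis:} Good sparse codes can be assigned from a sketch whose width depends only on $k$, $m$ and the accuracy. The full data are needed only for one least squares fit of the dictionary. Our rule keeps up to $3^T$ features at each scale, so its running time is exponential in $n$. Finding a practical rule with a comparable guarantee is open.

\emph{Relevance to neuroscience:} The proposal of \cite{Coulter,Isely} requires a receiving area to build a useful representation without access to the sender's activity or to the wiring between them. Theorem~\ref{thm:main} shows that this is possible in principle for any bounded input statistics. Corollary~\ref{cor:planted} with $\Psi=I$ adds that sparse firing patterns in the sender can then be read out linearly, with small error, from a receiver whose size and activity are larger by constant factors. We do not claim that our rule is biologically plausible.

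\appendix[A branching population of features]

For nonnegative patterns of mean one, write $\KL(f^*\|f)=\ip{f^*}{\log(f^*/f)}\ge0$. For strictly positive $f$, let $\Pi f$ be the minimizer of $\KL(\,\cdot\,\|f)$ on $\mathcal D$. Since $\mathcal D$ is closed and convex, Csisz\'ar's inequality \cite{Csiszar} gives
\begin{equation}\label{pyth}
\KL(f^*\|\Pi f)\le\KL(f^*\|f)\qquad\text{for all }f^*\in\mathcal D .
\end{equation}
Taking $f^*=1$ shows that $\Pi f$ is strictly positive.

\begin{IEEEproof}[Proof of Lemma \ref{lem:main}]
Put $\theta=\alpha/(2\tau)\le1$. The procedure keeps a list of weighted features, in which repetitions are allowed. Initially the list contains only the constant pattern, with weight one. The distribution $\pi_t$ is proportional to the weights held before $\rho_t$ arrives. When it arrives, each entry $f$ of weight $w$ remains on the list, with weight $2w$ if it is flagged and $w$ otherwise. It also produces two children,
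\[
\Pi\Big(\frac{fe^{\sigma\theta\rho_t}}{\ip f{e^{\sigma\theta\rho_t}}}\Big),\qquad\sigma=\pm1,
\]
each of weight $\nu w$. The total weight is multiplied by $1+\phi_t+2\nu$. At the end it is at most
\begin{equation}\label{total}
\exp\Big(\sum_{t\le T}\phi_t+2\nu T\Big).
\end{equation}

Fix $f^*\in\mathcal D$, and let $Q$ be the number of times at which $|\ip{f^*}{\rho_t}|>2\alpha$. We follow one line of descent, beginning at the constant pattern. At each of these $Q$ times, we stay at the current entry $f$ if it is flagged. If it is not, we move to the child whose $\sigma$ is the sign of $\ip{f^*}{\rho_t}$. At all other times we stay.

Consider a move from $f$ to $f'$. For $0\le\theta\le1$ and real $x$, we have $e^{\theta x}\le1+\theta x+\theta^2e^{|x|}$. Since $f$ is not flagged, it follows that $\log\ip f{e^{\sigma\theta\rho_t}}\le\theta\alpha+\theta^2\tau$. By (\ref{pyth}),
\begin{align*}
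\KL(f^*\|f')-\KL(f^*\|f)&\le-\sigma\theta\ip{f^*}{\rho_t}+\log\ip f{e^{\sigma\theta\rho_t}}\\
&\le-\theta\alpha+\theta^2\tau=-\frac{\alpha^2}{4\tau}.
\end{align*}
Jensen's inequality gives $\KL(f^*\|1)\le\log\|f^*\|^2\le q$. So the number $Q'$ of moves is at most $4\tau q/\alpha^2$.

The weight of the current entry is multiplied by $\nu$ at each move. It doubles at the other $Q-Q'$ counted times, and does not decrease at the remaining times. Its final value is thus at least $2^Q(\nu/2)^{Q'}$. This cannot exceed (\ref{total}), and taking logarithms proves the lemma.
\end{IEEEproof}

\begin{example}
Let $N=2$, so that $\mathcal D$ contains every nonnegative pattern of mean one. Take $\alpha=1/4$, $\tau=3$, $f^*=(2,0)$, and $\rho_t=(1,-1)$ for all $t$. Then $\theta=1/24$, and after $j$ moves the current entry has $\ip f{\rho_t}=\tanh(j/24)$. This first exceeds $\alpha$ at $j=7$. From then on the entry is flagged at every step, and its weight after $T\ge7$ steps is $2^{T-7}\nu^7$.
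\end{example}

\end{document}
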